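\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\adeg}{\widetilde{\deg}}

\begin{document}

\title{Independent Rules Determine the Depth of Decision Trees for Extended Rule Systems up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decision trees that find a true rule in a decision rule system or establish that there is none. We consider the extended version of this problem, in which an attribute may take a value that occurs in no rule. If the rules have no common attributes, then every attribute must be queried in the worst case. We prove that this is essentially the only reason for large depth. Let $t$ be the maximum number of attributes in a system of attribute-disjoint rules that can be obtained from the given system by restricting the values of attributes and discarding subsumed rules. If the system has at most $N$ rules and at most $N$ attributes, then the minimum depth lies between $t$ and $2^{O((\log N)^{4/5})}t$. Consequently, for a monotone Boolean function with at most $N$ variables and at most $N$ minterms, the decision tree depth exceeds the degree over any field, and the square of the approximate degree, by at most a factor $N^{o(1)}$. The ratio of the depth to $t$ can be as large as $\log N/\log\log N$.
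\end{abstract}

\section{Introduction\label{S1}}

Decision rule systems and decision trees are two standard ways to describe a classifier. Rules can be read directly from a tree \cite{Quinlan87}. In the opposite direction, one has to choose the order in which the attributes are queried, and the main measure of this choice is the depth of the resulting tree.

Durdymyradov and Moshkov \cite{DM23}, continuing \cite{Moshkov98}, studied the range of the minimum depth over all systems with a given number of attributes, rule length, and number of values. This range is very wide, so the three parameters say little about an individual system. In this paper, we ask what property of a system makes deep trees necessary. Three lines of earlier work are related to this question.

\begin{itemize}
\item In \cite{DM23}, the depth is bounded from below by the length of a rule and by the size of a node cover, and these bounds can also be applied after some attributes are fixed. They are used in \cite{DM24} to analyze a greedy algorithm. For monotone Boolean functions, they correspond to the two certificate complexities, whose product bounds the depth from above \cite{BlumI87,HartmanisH87,Nisan91,Tardos89}. This determines the depth only up to squaring.

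\item The depth of a Boolean function is at least its degree as a polynomial \cite{NisanS94,RivestV76}. For general functions, the depth can be nearly quadratic in the degree \cite{GoosPW18}. For monotone functions, the depth is at most the square of the degree, and it is at most a constant times the fourth power of the approximate degree, see \cite{BuhrmanW02}.

\item The evaluation of monotone disjunctive normal forms (DNFs) was studied in \cite{AllenHKU13,AmarilliA22}. In particular, read-once formulas require all variables to be queried in the worst case \cite{AmarilliA22}. In hypergraph theory, Yolov \cite{Yolov18} bounded the number of minimal covers of a hypergraph of bounded rank that has no large matching as a minor. We also use matchings as minors, but their edges may be long, and we count their vertices.
\end{itemize}

We consider the problem Extended Some Rules ($ESR$) from \cite{DM23}. For a given tuple of attribute values, it is required to find a rule with a true left-hand side or to show that there is none. The tuple may contain values that do not occur in the rules. When each attribute has only one value in the rules, this is the problem of evaluating a monotone DNF.

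Suppose that we fix some attributes, allow each remaining attribute only one of its values or a value foreign to the system, and discard subsumed rules. If the remaining rules have no common attributes, then all their attributes must be queried. Let $t(S)$ be the best lower bound that can be obtained in this way for a system $S$. Our main result (Theorem \ref{T1}) states that the minimum depth $h_{ESR}(S)$ satisfies
\begin{equation*}
t(S)\leq h_{ESR}(S)\leq 2^{O((\log N)^{4/5})}\,t(S),
\end{equation*}
where $N$ bounds both the number of rules and the number of attributes. There are no conditions on the lengths of the rules or on the numbers of values.

In particular, consider systems with $n$ attributes and polynomially many rules. The depth of such a system is determined by $t(S)$ up to a factor $n^{o(1)}$, whereas the classical bounds leave a gap of up to $\sqrt{n}$ even for monotone DNFs. A nearly optimal lower bound on the depth always has a short proof that can be checked in polynomial time, namely the restriction itself. The depth is also at most $n^{o(1)}$ times the degree over any field, and at most $n^{o(1)}$ times the square of the approximate degree (Theorem \ref{T2}). Thus the classical exponents $2$ and $4$ become $1$ and $2$ at the cost of a subpolynomial factor, and these exponents are the best possible.

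The paper has six sections. Section \ref{S2} contains definitions, and Section \ref{S3} contains auxiliary statements. In Section \ref{S4}, we show how to extract independent rules from a system. In Section \ref{S5}, we construct a decision tree and prove the theorems. Section \ref{S6} lists open questions.

\section{Main Definitions and Notation\label{S2}}

In this section, we recall the model of \cite{DM23} and define the parameter $t(S)$. The symbol $\log$ denotes the logarithm to the base $2$.

\subsection{Decision Rule Systems and Decision Trees}

A \emph{decision rule} $r$ has the form
$(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_l}=\delta_l)\rightarrow\sigma$,
where the attributes are pairwise different. The number $\sigma$ is its \emph{decision}, and $K(r)$ denotes the set of equations in its left-hand side. A \emph{decision rule system} $S$ is a finite nonempty set of rules. We write $n(S)$ for the number of its attributes and $D(S)$ for the set of its decisions.

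Let $V_S(a)$ be the set of values of the attribute $a$ that occur in $S$. An \emph{input tuple} assigns to each attribute $a$ a value from $V_S(a)\cup\{\ast\}$, where $\ast$ occurs in no rule. A rule is \emph{realizable} for a tuple if all its equations hold. Let $f_S$ be the function that equals $1$ on the tuples for which some rule is realizable and $0$ on the others.

A set of equations is \emph{consistent} if it assigns at most one value to each attribute. Two consistent sets \emph{conflict} if their union is not consistent.

\begin{definition}
A \emph{decision tree} over $S$ queries an attribute $a$ at each working node and has an outgoing edge for each value from $V_S(a)\cup\{\ast\}$. Each terminal node is labeled with a set $\tau\subseteq S$. The tree \emph{solves} $ESR(S)$ if, for each complete path with a consistent set $\xi$ of answers, the following conditions hold:
\begin{itemize}
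\item $K(r)\subseteq\xi$ for all $r\in\tau$;
\item if $\tau=\emptyset$, then $K(r)$ conflicts with $\xi$ for all $r\in S$.
\end{itemize}
The tree \emph{solves} $EAD(S)$ (Extended All Decisions) if the first condition holds and $K(r)$ conflicts with $\xi$ for each rule $r$ whose decision does not occur in $\tau$.
\end{definition}

The \emph{depth} of a tree is the maximum number of queries on a path. The minimum depths for the two problems are denoted by $h_{ESR}(S)$ and $h_{EAD}(S)$.

If $|V_S(a)|=1$ for all $a$, then $f_S$ is a monotone Boolean function, with $\ast$ in the role of zero. In this case, $h_{ESR}(S)$ is the usual decision tree depth of $f_S$. Indeed, on a path with the output $1$, some rule remains realizable when all unqueried attributes are set to $\ast$. On a path with the output $0$, each rule contains an attribute that was answered with $\ast$.

\subsection{Independent Restrictions}

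A \emph{family} is a finite list of consistent sets of equations, called its \emph{members}. Repetitions are allowed. We identify $S$ with the family of the sets $K(r)$, $r\in S$.

\begin{definition}
Let $F$ be a family and $\alpha\subseteq\gamma$ be consistent sets of equations. The family
\begin{equation*}
F[\gamma,\alpha]=\{e\setminus\alpha : e\in F,\ e\subseteq\gamma\}
\end{equation*}
is a \emph{restriction} of $F$. It is \emph{independent} if it is nonempty and its distinct inclusion-minimal members are nonempty and pairwise disjoint. The total number of equations in these minimal members is its \emph{size}. We denote by $t(F)$ the maximum size of an independent restriction of $F$, and put $t(F)=0$ if there is none.
\end{definition}

\begin{exmp}
Let $S$ consist of the rules $(a_1=0)\wedge(a_2=0)\rightarrow 1$, $(a_1=0)\wedge(a_3=0)\wedge(a_4=0)\rightarrow 1$, and $(a_1=1)\wedge(a_2=1)\rightarrow 2$. Let $\gamma=\{a_1=0,a_2=0,a_3=0,a_4=0\}$ and $\alpha=\{a_1=0\}$. Then $S[\gamma,\alpha]$ consists of $\{a_2=0\}$ and $\{a_3=0,a_4=0\}$. This is an independent restriction of size $3$.
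\end{exmp}

We use two operations on families. To \emph{delete} a set $Z$ of equations means to remove all members that meet $Z$. To \emph{contract} a consistent set $\beta$ means to remove all members that conflict with $\beta$ and to replace each other member $e$ with $e\setminus\beta$. The latter operation is denoted by $S_\beta$ in \cite{DM23}.

A family whose union is consistent is called a \emph{hypergraph}. Its members are \emph{edges}, and its equations are \emph{vertices}. Contracting a set of vertices simply removes these vertices from all edges. A \emph{cover} of a list of sets is a set that meets each of them.

\subsection{Conventions}

We fix an integer $N\geq4$. All families below have at most $N$ members and at most $N$ attributes. Denote
\begin{equation*}
\lambda=\log(4N),\qquad G=2^{\sqrt{\log N}},\qquad J=\lfloor\sqrt{\log N}\rfloor+1 .
\end{equation*}
Then $\lambda\geq4$ and $G^J>N$. We write $x\lesssim y$ if $x\leq2^{c(\log N)^{4/5}}y$ for an absolute constant $c$. Note that $G\lesssim1$ and $(8\lambda)^J\lesssim1$.

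\section{Auxiliary Statements\label{S3}}

In this section, we prove three simple lemmas. Besides them, we will use Tur\'an's theorem \cite{AlonS16}: a graph with $v$ vertices and average degree at most $\delta$ has an independent set of at least $v/(\delta+1)$ vertices.

\begin{lemma}\label{L1}
Let $F$ be a family.

(a) Deletion and contraction do not increase $t(F)$.

(b) If $F$ is nonempty and all its members have size at least $L>0$, then $t(F)\geq L$.
\end{lemma}

\begin{proof}
(a) Consider a restriction of the new family given by $\gamma$ and $\alpha$. If $Z$ was deleted, then this restriction equals $F[\gamma\setminus Z,\alpha\setminus Z]$. If $\beta$ was contracted, then we may assume that $\gamma$ contains no attributes of $\beta$, and the restriction equals $F[\gamma\cup\beta,\alpha\cup\beta]$.

(b) Take a minimal member as $\gamma$ and let $\alpha=\emptyset$.
\end{proof}

\begin{lemma}\label{L2}
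Any decision tree that determines the value of $f_S$ has depth at least $t(S)$. In particular, $h_{ESR}(S)\geq t(S)$.
\end{lemma}

\begin{proof}
Let $t(S)>0$, and let $B_1,\ldots,B_q$ be the minimal members of an independent restriction $S[\gamma,\alpha]$ of size $t(S)$. We may assume that all equations of $\gamma$ occur in $S$. Consider the tuples in which the equations of $\alpha$ hold, each attribute from $B_1\cup\cdots\cup B_q$ has either its value from $\gamma$ or the value $\ast$, and all other attributes have the value $\ast$. On these tuples,
\begin{equation}
f_S=\bigvee_{j=1}^{q}\ \bigwedge_{v\in B_j}y_v, \label{E1}
\end{equation}
where $y_v$ is the truth value of the equation $v$.

An adversary answers $y_v=1$ unless $v$ is the last unqueried equation of its set $B_j$. In that case, it answers $y_v=0$. As long as some $y_v$ is unqueried, setting all unqueried variables to $1$ gives $f_S=1$, and setting them to $0$ gives $f_S=0$. Hence all $t(S)$ attributes must be queried.
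\end{proof}

The next lemma is the standard bound for greedy covering \cite{Johnson74,Lovasz75}.

\begin{lemma}\label{L3}
Let $b>0$ and let a list of at most $N$ sets be given. Suppose that, for each nonempty sublist $W$, some element belongs to more than $|W|/b$ members of $W$. Then the list has a cover of size at most $\lambda b$.
\end{lemma}

\begin{proof}
If the list is nonempty, then $b>1$. We repeatedly choose such an element for the sublist of uncovered sets. Each step multiplies the number of uncovered sets by less than $1-1/b$. So there are at most $b\ln N+1\leq\lambda b$ steps.
\end{proof}

\section{Extraction of Independent Restrictions\label{S4}}

In this section, we prove that a family with $q$ disjoint members, all of whose members have size at least $L$, has an independent restriction of size nearly $qL$. Then we weaken the condition of disjointness.

The difficulty is that the union of the disjoint members may contain many other members, each composed of parts of several of them. To remove these members, we have to contract some vertices, and this can create short members.

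\subsection{Hypergraphs Whose Edges Meet Few Blocks}

Let the vertices of a hypergraph be partitioned into \emph{blocks}. A \emph{piece} is a nonempty intersection of an edge with a block. Edges are called \emph{separated} if no two of them meet a common block.

\begin{lemma}\label{L4}
One can assign to each piece $h$ a set $B(h)\subseteq h$, its \emph{core}, and a \emph{rank} from a linearly ordered set of at most $3\lambda^2$ elements, in such a way that

(a) $|B(h)|\geq|h|/4$;

(b) if $h'\subseteq h$ are pieces, then the rank of $h'$ is at most the rank of $h$, and it is strictly smaller if $B(h)\not\subseteq h'$.
\end{lemma}

\begin{proof}
Let $g(h)=\lfloor\log|h|\rfloor$. Denote by $\mathcal{P}(h)$ the set of pieces $h'\subseteq h$ with $g(h')=g(h)$, and put $\nu(h)=|\mathcal{P}(h)|$. Then $1\leq\nu(h)\leq N$. Let $B(h)$ consist of the vertices that belong to at least $\nu(h)/4$ members of $\mathcal{P}(h)$. The rank of $h$ is the pair $(g(h),\lfloor\log_{4/3}\nu(h)\rfloor)$, and pairs are ordered lexicographically. There are at most $\lambda\cdot3\lambda$ such pairs.

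Each member of $\mathcal{P}(h)$ has more than $|h|/2$ vertices. Counting incidences, we obtain $\nu(h)|h|/2\leq\nu(h)|B(h)|+\nu(h)|h|/4$. This gives (a).

If $g(h')<g(h)$, then (b) is clear. Otherwise $\mathcal{P}(h')\subseteq\mathcal{P}(h)$. If, in addition, a vertex of $B(h)$ is absent from $h'$, then it is absent from all members of $\mathcal{P}(h')$, and hence $\nu(h')\leq\frac34\nu(h)$.
\end{proof}

\begin{lemma}\label{L5}
Let $1\leq u\leq w$ be integers and let $q,L>0$. Let the vertices of a hypergraph $H$ be partitioned into blocks so that
\begin{itemize}
\item each edge meets at most $u$ blocks;
\item each edge has a piece of size at least $L$;
\item there are at least $q$ separated edges.
\end{itemize}
Then $t(H)\geq qL/C^u$, where $C=96\,w^4\lambda^3\,2^{12w^3}$.
\end{lemma}

\begin{proof}
We use induction on $u$. In three steps, we either find a large independent restriction or obtain a hypergraph whose edges meet at most $u-1$ blocks. Throughout the proof, cores and ranks are those given by Lemma \ref{L4} for $H$. The rank of an edge is the maximum rank of its pieces.

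\medskip
\emph{Step 1. We make the ranks of all edges equal.}
Let $q_0=q/(3\lambda^2w)$. Initially, no block is marked. We consider the ranks in increasing order. For the current rank, we choose a maximal collection of separated edges of this rank that meet no marked block. If it has at least $q_0$ edges, we stop. Otherwise, we mark all blocks met by the collection and pass to the next rank.

After a rank is passed, each edge of this rank meets a marked block. If we never stop, then all edges meet a set of fewer than $3\lambda^2wq_0=q$ blocks, which is impossible. So we stop at some rank $\rho$ with a collection $M$ of $z\geq q_0$ edges.

Delete all vertices outside the edges of $M$, and denote the result by $H_1$. Its blocks are the pieces of the edges from $M$, so there are at most $wz$ of them, and each has a core and a rank at most $\rho$. An edge of $H_1$ meets no marked block, so its rank is at least $\rho$. By Lemma \ref{L4}(b), its rank is at most $\rho$. Thus each edge of $H_1$ has a piece of rank $\rho$.

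\medskip
\emph{Step 2. We make many blocks contain an edge, while all edges remain long.}
Denote
\begin{equation*}
\theta=\min\{1,\lambda/L\},\qquad s=\frac{L}{w\lambda\,2^{12w^3}},\qquad x=\frac{z}{4w^2}.
\end{equation*}
Let $Y$ contain each vertex of $H_1$ independently with probability $\theta$. For a set $\mathcal{A}$ of blocks, let $Y_{\mathcal{A}}$ be the part of $Y$ in these blocks. The probability that $Y$ is not a cover of $H_1$ is at most $Ne^{-\lambda}\leq1/4$.

Let $\mathcal{A}$ and $\mathcal{C}$ be disjoint sets of blocks. We call an edge \emph{short} for $(\mathcal{A},\mathcal{C})$ if it avoids $Y_{\mathcal{C}}$ and all its pieces in the blocks of $\mathcal{A}$ have size less than $s$. We call the pair $(\mathcal{A},\mathcal{C})$ \emph{exceptional} if $Y_{\mathcal{A}\cup\mathcal{C}}$ is a cover and there are at least $x$ short edges, no two of which meet a common block of $\mathcal{A}$.

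Fix a pair and condition on $Y_{\mathcal{C}}$. This determines the short edges. If a collection as above exists, fix one. For the pair to be exceptional, each edge of this collection must meet $Y_{\mathcal{A}}$. These events are independent, and each has probability at most $ws\theta\leq2^{-12w^3}$. So the pair is exceptional with probability at most $2^{-12w^3x}=8^{-wz}$. There are at most $3^{wz}$ pairs. Since $1/4+3/8<1$, we can fix a cover $Y$ for which there are no exceptional pairs.

Let $\mathcal{B}$ be an inclusion-minimal set of blocks such that $Y_{\mathcal{B}}$ is a cover. The edges of $M$ are separated, so $|\mathcal{B}|\geq z$. By minimality, for each $h\in\mathcal{B}$ there is an edge $e_h$ that meets $Y_{\mathcal{B}}$ only in the block $h$. Join $h$ to all other blocks of $\mathcal{B}$ that are met by $e_h$. The resulting graph has average degree at most $2w-2$. Hence it has an independent set $\mathcal{A}$ with $|\mathcal{A}|\geq z/(2w)$. Put $\mathcal{C}=\mathcal{B}\setminus\mathcal{A}$.

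Each short edge for $(\mathcal{A},\mathcal{C})$ meets $Y_{\mathcal{A}}$ and therefore meets a block of $\mathcal{A}$. Choose a maximal collection of short edges, no two of which meet a common block of $\mathcal{A}$. It has fewer than $x$ edges, because the pair is not exceptional. Let $\mathcal{D}$ be the set of blocks of $\mathcal{A}$ met by this collection. Then $|\mathcal{D}|<wx=z/(4w)$, and each short edge meets a block of $\mathcal{D}$.

Put $\mathcal{A}'=\mathcal{A}\setminus\mathcal{D}$. Delete $Y_{\mathcal{C}}$ and all vertices of the blocks from $\mathcal{D}$. Then contract all remaining vertices outside the blocks of $\mathcal{A}'$. The resulting hypergraph $H_2$ has the following properties:
\begin{itemize}
\item its set of blocks is $\mathcal{A}'$, and $|\mathcal{A}'|\geq z/(4w)$;
\item each edge has a piece of size at least $s$, since all short edges were removed;
\item each block $h$ contains an edge, namely $e_h\cap h$, since $e_h$ avoids $Y_{\mathcal{C}}$ and all other blocks of $\mathcal{A}$.
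\end{itemize}
In particular, each block of $H_2$ has size at least $s$.

\medskip
\emph{Step 3. We use the cores.}
Call an edge of $H_2$ \emph{bad} if it does not contain the core of any block of $\mathcal{A}'$. Choose a maximal collection $M'$ of separated bad edges.

Let $|M'|<z/(8w^2)$. Delete the vertices of all blocks met by $M'$. At least $z/(8w)$ blocks remain, and each remaining edge contains the core of one of them. Contract all remaining vertices outside these cores. An edge that was contained in a block $h$ must contain $B(h)$, so it now equals $B(h)$. Therefore the minimal edges are exactly the cores. By Lemmas \ref{L1} and \ref{L4},
\begin{equation*}
t(H)\geq\frac{z}{8w}\cdot\frac{s}{4}\geq\frac{qL}{C}.
\end{equation*}

Let $|M'|\geq z/(8w^2)$. Delete all vertices outside the edges of $M'$, and denote the result by $H_3$. By Lemma \ref{L4}(b), all pieces of bad edges have rank less than $\rho$. Each piece of an edge of $H_3$ is contained in such a piece, so its rank is also less than $\rho$. But this edge comes from an edge of $H_1$, which has a piece of rank $\rho$. That piece was therefore contracted in Step 2. Thus each edge of $H_3$ meets at most $u-1$ blocks.

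The edges of $H_3$ are nonempty, so this case is impossible for $u=1$. For $u>1$, the inductive hypothesis gives
\begin{equation*}
t(H)\geq t(H_3)\geq\frac{z}{8w^2}\cdot\frac{s}{C^{u-1}}\geq\frac{qL}{C^u}.\qedhere
\end{equation*}
\end{proof}

\subsection{Disjoint and Spread Members}

\begin{lemma}\label{L6}
Let all edges of a hypergraph $H$ have size at least $L>0$, and let $H$ have $q$ pairwise disjoint edges. Then $qL\lesssim t(H)$.
\end{lemma}

\begin{proof}
By Lemma \ref{L1}(b), we may assume that $q\geq2$. Take the $q$ disjoint edges as blocks and delete all other vertices. Let $w=\lceil(\log N)^{1/5}\rceil$ and $g=N^{1/w}$. Keep each block independently with probability $1/g$, and delete the other blocks.

The expected number of surviving edges that meet more than $w$ blocks is at most $Ng^{-w-1}=1/g$. So, for some outcome, the number of kept blocks exceeds the number of such edges by at least $(q-1)/g\geq q/(2g)$. For each such edge, delete one of the blocks that it meets.

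Now each edge meets at most $w$ blocks and has a piece of size at least $L/w$. At least $q/(2g)$ blocks remain, and they are separated edges. By Lemma \ref{L5}, $qL\leq2gwC^w\,t(H)$. It remains to note that $\log g\leq(\log N)^{4/5}$ and $w\log C=O(w^4+w\log\lambda)=O((\log N)^{4/5})$.
\end{proof}

\begin{lemma}\label{L7}
Let $\kappa>0$ and $0<L\leq\ell$. Let all members of a family $F$ have size at least $L$. Let $W$ be a nonempty sublist of $F$ such that
\begin{itemize}
\item all members of $W$ have size at most $\ell$;
\item each attribute occurs in at most $|W|/\kappa$ members of $W$;
\item at most $|W|^2/\kappa$ ordered pairs of members of $W$ conflict.
\end{itemize}
Then $\kappa L\lesssim(\ell/L)^2\,t(F)$.
\end{lemma}

\begin{proof}
By Lemma \ref{L1}(b), we may assume that $\kappa\geq1$. The second condition implies $\kappa\leq|W|\leq N$. Denote
\begin{equation*}
z=\lceil\kappa\rceil,\qquad c=3\lambda,\qquad s=\frac{L}{4c\lambda^2},\qquad\theta=\frac{s}{c\ell}\leq\frac1{2c}.
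\end{equation*}

Choose $e_1,\ldots,e_z$ from $W$ uniformly and independently. Since $z\leq2\kappa$ and $c\geq12$, a fixed attribute occurs in at least $c$ of them with probability at most $(2e/\lceil c\rceil)^{\lceil c\rceil}\leq2^{-c}\leq1/(4N)$. The expected number of conflicting pairs $\{i,j\}$ is less than $z/2$. So we can fix a sample in which each attribute occurs at most $c$ times and there are at most $z$ conflicting pairs.

Join two indices if the corresponding members conflict or have more than $s$ common attributes. This graph has average degree at most $2+c\ell/s=2+1/\theta$. Hence it has an independent set $I$ with $|I|\geq z\theta/2$. If $\theta|I|<16$, then $\kappa<32/\theta^2$, and the statement follows from Lemma \ref{L1}(b). Let $\theta|I|\geq16$.

Delete all equations outside $\bigcup_{i\in I}e_i$. This union is consistent, so we obtain a hypergraph $H$. Let $I'$ contain each index from $I$ independently with probability $\theta$, and put $U=\bigcup_{i\in I'}e_i$. We claim that each of the following statements fails with probability at most $1/4$.

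\begin{itemize}
\item[(i)] $|I'|\geq\theta|I|/2$.
\item[(ii)] For each $i\in I$, the sum $X_i=\sum_{j\in I'\setminus\{i\}}|e_i\cap e_j|$ is at most $2\lambda s$.
\item[(iii)] Each edge of $H$ that is contained in $U$ lies in the union of at most $c\lambda$ sets $e_i$, $i\in I$.
\end{itemize}

For (i), this follows from Chebyshev's inequality.

For (ii), note that $X_i/s$ is a sum of independent random variables with values in $[0,1]$, and its mean is at most $\theta c\ell/s=1$. Since $2^y\leq1+y$ on $[0,1]$, the mean of $2^{X_i/s}$ is less than $3$. So $X_i>2\lambda s$ with probability at most $3\cdot2^{-2\lambda}\leq1/(4N)$, and $|I|\leq N$.

For (iii), denote $I(v)=\{i\in I:v\in e_i\}$. In each edge of $H$, choose a maximal set of vertices $v$ whose sets $I(v)$ are pairwise disjoint. If there are fewer than $\lambda$ of them, then the union of their sets $I(v)$ has at most $c\lambda$ indices. By maximality, the corresponding sets $e_i$ contain all vertices of the edge. If there are at least $\lambda$ of them, then the edge is contained in $U$ with probability at most $(c\theta)^\lambda\leq1/(4N)$.

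Fix $I'$ that satisfies (i)--(iii). Let $X$ be the set of vertices that belong to $e_j$ for at least two indices $j\in I'$. By (ii), $|X\cap e_i|\leq2\lambda s$ for all $i\in I$. By (iii), each edge contained in $U$ has at most $2c\lambda^2s=L/2$ vertices in $X$. Delete the vertices outside $U$ and contract $X$. All resulting edges have size at least $L/2$, and at least $\kappa\theta^2/4$ of them are pairwise disjoint. By Lemma \ref{L6}, $\kappa\theta^2L\lesssim t(F)$. Finally, $1/\theta=36\lambda^4\ell/L$.
\end{proof}

\section{Bounds on the Depth\label{S5}}

In this section, we first show that a family without large independent restrictions has small covers of several kinds. Then we use these covers to bound the depth.

\subsection{Bounds on Covers}

\begin{lemma}\label{L8}
If all edges of a hypergraph $H$ have size at least $L>0$, then $H$ has a cover $Z$ with $|Z|\lesssim t(H)/L$.
\end{lemma}

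\begin{proof}
We consider $\ell=L,2L,4L,\ldots$ in turn. Suppose that all edges of size less than $\ell$ are already covered, and delete the vertices chosen so far. Let $W$ be a nonempty list of remaining edges of size less than $2\ell$. By Lemmas \ref{L1} and \ref{L7}, if each vertex belongs to at most $|W|/\kappa$ members of $W$, then $\kappa\lesssim t(H)/\ell$. Hence, by Lemma \ref{L3}, the remaining edges of size less than $2\ell$ have a cover of size $\lesssim t(H)/\ell$. The constant in this bound does not depend on $\ell$, and the sum of $1/\ell$ over all steps is at most $2/L$.
\end{proof}

\begin{lemma}\label{L9}
Let each vertex $v$ of a hypergraph $H$ have a weight $p(v)\in[1/N,1]$, and let $A>0$. Suppose that $\sum_{v\in e}1/p(v)\geq A$ for each edge $e$. Then $H$ has a cover $Z$ with $\sum_{v\in Z}p(v)\lesssim t(H)/A$.
\end{lemma}

\begin{proof}
Denote $\mu(X)=\sum_{v\in X}1/p(v)$. Partition the vertices into the classes
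\begin{equation*}
V_i=\{v:G^{i-1}\leq1/p(v)<G^i\},\qquad i=1,\ldots,J.
\end{equation*}
Let $V_{>i}$ be the union of the classes with indices greater than $i$, and put $A_i=A/(8\lambda)^i$. We construct sets $\emptyset=Z_0\subseteq Z_1\subseteq\cdots\subseteq Z_J$ such that each edge $e$ that avoids $Z_i$ satisfies $\mu(e\cap V_{>i})\geq A_i$. This holds for $i=0$, and for $i=J$ it means that $Z_J$ is a cover.

Let $Z_{i-1}$ be constructed. Call an edge $e$ that avoids $Z_{i-1}$ \emph{light} if $\mu(e\cap V_{>i})<A_i$, and \emph{heavy} if $\mu(e\cap V_{>i})\geq A_{i-1}/2=4\lambda A_i$. We have to cover the light edges.

Let $Y$ contain each $v\in V_{>i}$ independently with probability $\min\{1,1/(2A_ip(v))\}$. A light edge avoids $Y$ with probability at least $1/2$. A heavy edge avoids $Y$ with probability at most $e^{-2\lambda}$. Take $\lceil\lambda\rceil$ independent copies of $Y$. Since $N2^{-\lambda}+\lceil\lambda\rceil Ne^{-2\lambda}<1$, we can fix them so that each light edge avoids at least one copy and each heavy edge meets all copies.

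For each copy $Y$, delete $Z_{i-1}\cup Y$ and contract all remaining vertices outside $V_i$. A surviving edge $e$ is not heavy, so $\mu(e\cap V_i)\geq A_{i-1}/2$. Hence it has at least $A_{i-1}/(2G^i)$ vertices in $V_i$. By Lemmas \ref{L1} and \ref{L8}, the surviving edges have a cover in $V_i$ of size $\lesssim t(H)G^i/A_{i-1}$. Each vertex of $V_i$ has weight at most $G^{1-i}$, so this cover has weight $\lesssim t(H)G/A_{i-1}$.

Let $Z_i$ be the union of $Z_{i-1}$ and these $\lceil\lambda\rceil$ covers. Then $Z_i$ meets all light edges. The total weight of $Z_J$ is $\lesssim J\lceil\lambda\rceil G(8\lambda)^J\,t(H)/A\lesssim t(H)/A$.
\end{proof}

The next lemma allows us to handle attributes that have several values in the rules.

\begin{lemma}\label{L10}
Let $F$ be a family and $x$ be a tuple of attribute values that satisfies no member of $F$. For $e\in F$, let $P(e)$ be the set of attributes on which $e$ disagrees with $x$. Let $b>0$, and let $W$ be a nonempty sublist of $F$ such that each attribute belongs to $P(e)$ for at most $|W|/b$ members $e$ of $W$. Then $b\lesssim t(F)$.
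\end{lemma}

\begin{proof}
Denote $b_i=b(8\lambda)^{i-J}$. For a set $X$ of attributes, we call a member $e$ an $X$-\emph{member} if $P(e)\cap X=\emptyset$. Its $X$-\emph{length} is the number of its attributes outside $X$. This length is positive, since $P(e)\neq\emptyset$.

We say that an integer $i$ is \emph{attained} if there are a set $X$ and a nonempty sublist $W$ of $X$-members such that
\begin{itemize}
\item all members of $W$ have $X$-length at most $G^i$;
\item each attribute belongs to $P(e)$ for at most $|W|/b_i$ members of $W$.
\end{itemize}
The number $J$ is attained with $X=\emptyset$, and $-1$ is not attained. Choose $i\in\{0,\ldots,J\}$ such that $i$ is attained and $i-1$ is not, and fix the corresponding $X$ and $W$.

Fewer than $b_i/2$ attributes outside $X$ occur in more than $2G^i|W|/b_i$ members of $W$. Let $X_1$ be obtained by adding these attributes to $X$. Consider all $X_1$-members of $F$ that have $X_1$-length at most $G^{i-1}$. Since $i-1$ is not attained, Lemma \ref{L3} gives a cover $X_2$ of their sets $P(e)$ with $|X_2|\leq\lambda b_{i-1}=b_i/8$. Let $W'$ consist of the members $e$ of $W$ with $P(e)\cap(X_1\cup X_2)=\emptyset$. Then $|W'|\geq(1-\frac12-\frac18)|W|\geq|W|/4$.

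Contract the equations given by $x$ on $X_1$, and delete the equations on attributes from $X_2$ that disagree with $x$. In the resulting family, all members have size greater than $G^{i-1}$. The members of $W'$ survive, and their sizes are now at most $G^i$. Each remaining attribute occurs in at most $8G^i|W'|/b_i$ of them and belongs to $P(e)$ for at most $4|W'|/b_i$ of them.

If two members conflict on an attribute, then this attribute occurs in both and belongs to $P(e)$ for at least one of them. So at most $8G^i|W'|^2/b_i$ ordered pairs of members of $W'$ conflict. We apply Lemma \ref{L7} with $\kappa=b_i/(8G^i)$, $L=G^{i-1}$, and $\ell=G^i$. This gives $b_i\lesssim G^3\,t(F)$, and therefore $b\lesssim t(F)$.
\end{proof}

\subsection{Theorem on the Depth}

\begin{theorem}\label{T1}
There is an absolute constant $c$ with the following property. If $N\geq4$ and a decision rule system $S$ has at most $N$ rules and at most $N$ attributes, then
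\begin{equation*}
t(S)\leq h_{ESR}(S)\leq2^{c(\log N)^{4/5}}\,t(S).
\end{equation*}
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{L2}. If $S$ has a rule with an empty left-hand side, then $h_{ESR}(S)=0$. Otherwise, $t(S)\geq1$. Let $\Phi\geq1$, $\Phi\lesssim1$, be a factor for which the conclusions of both Lemma \ref{L9} and Lemma \ref{L10} hold. Put $A=3\Phi\,t(S)$.

The decision tree works in stages. Let $F$ be the family obtained from $S$ by contracting the answers received so far. By Lemma \ref{L1}, $t(F)\leq t(S)$. If $F$ has no members, the tree outputs the empty set. If $F$ has an empty member, the tree outputs the corresponding rule. Otherwise, a new stage begins.

Let $m=|F|$. For each attribute $a$ of $F$, choose a value $u_a$ that occurs with $a$ in the largest number of members. Let $p(a)m$ be this number, so that $p(a)\in[1/N,1]$. Let $c(a)$ be the number of members in which $a$ has another value. Denote by $\gamma$ the set of all equations $a=u_a$.

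\medskip
\emph{Case 1: $c(a)\geq m/A$ for some $a$.} The tree queries $a$. By the choice of $u_a$, any answer removes at least $c(a)\geq m/A$ members.

\medskip
\emph{Case 2: Case 1 does not hold, and some member $e\subseteq\gamma$ satisfies $\sum_a1/p(a)\leq A$, where $a$ runs over the attributes of $e$.} Then $|e|\leq A$. The tree queries the attributes of $e$ in nondecreasing order of $p(a)$ until it receives an answer that disagrees with $e$. If there is no such answer, then the corresponding rule is realizable and the work is finished. Suppose that the $j$th queried attribute $a$ gives such an answer. The first $j$ terms of the sum are at least $1/p(a)$, so $j/p(a)\leq A$. All members containing the equation $a=u_a$ are removed, and their number is $p(a)m\geq jm/A$.

\medskip
We show that one of the two cases always holds. Assume the contrary. Apply Lemma \ref{L9} to the hypergraph $F[\gamma,\emptyset]$, in which the vertex $a=u_a$ has the weight $p(a)$. We obtain a cover $Z\subseteq\gamma$ of weight at most $\Phi\,t(S)/A<1/2$.

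Let $x$ be the tuple that gives the value $\ast$ to the attributes of $Z$ and the value $u_a$ to each other attribute $a$. It satisfies no member of $F$. Let $W$ be the list of members of $F$ that contain no equation from $Z$. Then $|W|\geq m/2$. A member of $W$ can disagree with $x$ on an attribute $a$ only if it gives $a$ a value different from $u_a$. The number of such members is at most $c(a)<m/A\leq2|W|/A$. By Lemma \ref{L10}, $A/2\leq\Phi\,t(S)$, which contradicts the choice of $A$.

Thus each stage except the last one makes some number $j$ of queries, multiplies the number of members by at most $1-j/A\leq e^{-j/A}$, and leaves at least one member. These stages make at most $A\ln N$ queries in total. The last stage makes at most $A$ queries. Hence $h_{ESR}(S)\leq A(\ln N+1)\lesssim t(S)$.
\end{proof}

\begin{remark}
The lower bound in Theorem \ref{T1} is elementary. Similar arguments are used in Lemmas 8 and 13 of \cite{DM23} and in \cite{AmarilliA22}. For a monotone Boolean function, minterms and maxterms give independent restrictions. So the classical bound by the product of the certificate complexities \cite{BlumI87,HartmanisH87,Nisan91,Tardos89} gives $h_{ESR}(S)\leq t(S)^2$.
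\end{remark}

The following example shows that the factor in Theorem \ref{T1} has to grow with $N$.

\begin{exmp}
Let $q\geq2$, and arrange $q^2$ attributes in $q$ rows of length $q$. Let $S$ have one rule for each way to choose one attribute from every row, stating that the chosen attributes are equal to $0$. We take $N=|S|=q^q$. An adversary that answers $\ast$ to all queries except the last one in each row shows that $h_{ESR}(S)=q^2$.

The minimal members of a nonempty restriction are all the transversals of some subsets of some of the rows. They are pairwise disjoint only if there is at most one such subset or all these subsets are singletons. Therefore $t(S)=q$, and $h_{ESR}(S)/t(S)=q\geq\log N/\log\log N$.
\end{exmp}

\begin{remark}
The value $\ast$ is essential. For the system $\{(a_i=0)\rightarrow0:1\leq i\leq n\}$ from \cite{DM23}, we have $t(S)=n$. If inputs may contain only the values that occur in the rules, then one query suffices to find a realizable rule.
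\end{remark}

\subsection{Theorems on the Degree and on All Decisions}

We encode an input tuple by the Boolean variables $y_{a,\delta}$, $\delta\in V_S(a)$, where $y_{a,\delta}=1$ if and only if $a=\delta$. For a field $\mathbb{F}$, let $\deg_{\mathbb{F}}(S)$ be the minimum degree of a polynomial over $\mathbb{F}$ in these variables that equals $f_S$ on all tuples. Let $\adeg(S)$ be the minimum degree of a real polynomial that differs from $f_S$ by at most $1/3$ on all tuples. For monotone Boolean functions, these are the usual degree and approximate degree.

\begin{theorem}\label{T2}
Let $N\geq4$, and let $S$ have at most $N$ rules and at most $N$ attributes. Then, for any field $\mathbb{F}$,
\begin{equation*}
\deg_{\mathbb{F}}(S)\leq h_{ESR}(S)\leq2^{O((\log N)^{4/5})}\deg_{\mathbb{F}}(S)
\end{equation*}
and
\begin{equation*}
h_{ESR}(S)\leq2^{O((\log N)^{4/5})}\,\adeg(S)^2 .
\end{equation*}
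In particular, these bounds hold for the decision tree depth of any monotone Boolean function with at most $N$ variables and at most $N$ minterms.
\end{theorem}

\begin{proof}
The indicator of an answer is a polynomial of degree at most $1$: for the answer $\ast$, it equals $1-\sum_\delta y_{a,\delta}$. Summing the products of these indicators over the paths with a nonempty output, we obtain $\deg_{\mathbb{F}}(S)\leq h_{ESR}(S)$.

Let $t(S)>0$, since otherwise $h_{ESR}(S)=0$. The tuples considered in the proof of Lemma \ref{L2} are obtained by substituting constants for all but $t(S)$ variables. On these tuples, $f_S$ is the Boolean function (\ref{E1}). Its unique multilinear representation is $1-\prod_{j}(1-\prod_{v\in B_j}y_v)$, which has degree $t(S)$ over any field. Hence $t(S)\leq\deg_{\mathbb{F}}(S)$.

Aaronson, Ben-David, Kothari, Rao, and Tal \cite{AaronsonBKRT21}, using the method of Huang \cite{Huang19}, proved that the real degree of any total Boolean function is at most a constant times the square of its approximate degree. Applying this result to (\ref{E1}), we obtain $t(S)=O(\adeg(S)^2)$. It remains to use Theorem \ref{T1}.
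\end{proof}

\begin{remark}
The exponents in Theorem \ref{T2} cannot be decreased: the disjunction of $n$ variables has depth $n$, degree $n$, and approximate degree $\Theta(\sqrt{n})$ \cite{NisanS94}. For monotone functions and real polynomials, the earlier upper bounds on the depth are $\deg_{\mathbb{R}}(S)^2$ and $O(\adeg(S)^4)$, see \cite{BuhrmanW02}. They do not depend on $N$. Theorem \ref{T2} improves them when the degree and the squared approximate degree, respectively, exceed the factor in its statement.
\end{remark}

For $\sigma\in D(S)$, let $S^\sigma$ be the system of rules from $S$ with the decision $\sigma$.

\begin{theorem}\label{T3}
Let $N\geq4$, and let $S$ have at most $N$ rules and at most $N$ attributes.

(a) If any two rules with different decisions conflict, then
\begin{equation*}
t(S)\leq h_{EAD}(S)\leq2^{O((\log N)^{4/5})}\,t(S).
\end{equation*}

(b) In the general case,
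\begin{equation*}
\max_{\sigma\in D(S)}t(S^\sigma)\leq h_{EAD}(S)\leq2^{O((\log N)^{4/5})}\sum_{\sigma\in D(S)}t(S^\sigma).
\end{equation*}
\end{theorem}

\begin{proof}
(a) If the answers on a path contain $K(r)$, then they conflict with all rules whose decision differs from the decision of $r$. So the problems $EAD(S)$ and $ESR(S)$ are solved by the same trees, and we apply Theorem \ref{T1}.

(b) A tree that solves $EAD(S)$ determines $f_{S^\sigma}$ for each $\sigma$, so the lower bound follows from Lemma \ref{L2}. For the upper bound, we run the trees given by Theorem \ref{T1} for the systems $S^\sigma$ one after another, treating values that do not occur in $S^\sigma$ as $\ast$. We output the union of their outputs.
\end{proof}

\section{Conclusion\label{S6}}

We proved that the minimum depth of a decision tree for the problem $ESR$ is determined by the largest independent restriction of the rule system, up to a factor that is subpolynomial in the numbers of rules and attributes. The same description applies to the problem $EAD$ if rules with different decisions conflict, and it applies decision by decision if the number of decisions is bounded.

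Three questions remain open. The best factor in Theorem \ref{T1} lies between $\log N/\log\log N$ and $2^{O((\log N)^{4/5})}$, and we do not know whether it is polylogarithmic. We do not know a similar description for $EAD$ with many compatible decisions. Finally, our proofs use the value $\ast$ to switch rules off. It would be interesting to know whether the bounds of Theorem \ref{T2} hold for the decision tree depth of arbitrary, not necessarily monotone, Boolean functions with DNFs of polynomial size.

\end{document}
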